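# Linear Constraints for Efficient Estimation of Longitudinal Treatment Effects in Randomized Experiments: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the result of Chihara, Oka, Matsubara, Sakurai and Yasui (2026) that their dynamic regression-adjusted estimator is asymptotically normal and semiparametrically efficient. The usual route to such a result factorizes the likelihood and determines the tangent space. We use instead that randomization amounts to a family of linear constraints on the observed law. Errors in the fitted functions enter the estimator through the constraint functions, which gives normality. The influence function is orthogonal to the constraint functions, so tilting the law by it stays inside the model, which gives efficiency. The proof needs only a finite second moment and consistent fits, with no rate of convergence.

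## 1. Introduction

Randomized experiments identify treatment effects through group means, and regression adjustment makes these means more precise. For experiments that run over several periods, Chihara et al. (2026) adjust for evolving covariates by integrating an outcome regression against estimated transition kernels. Their main result has two parts. The estimator is asymptotically normal (their Theorem 4), and its limiting covariance is the semiparametric efficiency bound (their Theorem 5).

Their proof uses much of the machinery developed for observational data, where the target is a nonlinear functional of the observed law. It establishes Neyman orthogonality, splits an empirical process term and a bias term according to the source of error, describes the tangent space from a factorized likelihood, and differentiates the nuisance functions along submodels.

In this paper, we use the fact that, under a known design, both the target and the restrictions that define the model are linear in the observed law. We call the functions that express these restrictions *contrasts*. The proof consists of three observations.

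1. Replacing the true adjustment terms by fitted ones adds only contrasts to the moment function. These have mean zero, so a second-moment bound disposes of them.
2. The moment function is the centered inverse-probability-weighted outcome plus contrasts. It is therefore a gradient.
3. The moment function is orthogonal to all contrasts. After truncating the outcome, it is therefore the score of a straight line inside the model.

**Contributions.** We provide (i) a proof of asymptotic normality from one exact decomposition; (ii) a proof of the efficiency bound that neither describes the tangent space nor differentiates a nuisance function; and (iii) a finite-sample form of the variance reduction corollary. Our assumptions are implied by those of Chihara et al., and we use none of their lemmas.

**Outline.** Section 2 discusses earlier work. Sections 3 and 4 set up the problem and the estimator, Section 5 states the results, and Section 6 concludes. Appendix A collects standard facts, Appendix B contains the proofs, and Appendix C derives our assumptions from the original ones.

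## 2. Related Work

**Longitudinal treatment effects.** The estimator and the theorems proved here are due to Chihara et al. (2026). The influence function is older. It comes from the augmented weighting theory of Robins, Rotnitzky and Zhao (1994), whose augmentation terms are our contrasts. Bang and Robins (2005) use its iterated-regression form, and Jiang and Li (2016) its control-variate form. Kallus and Uehara (2020, Theorem 1) show that it is efficient in non-Markov decision processes. The telescoping identity we use is familiar from this literature, and Chihara et al. also use it to prove their Lemma 2.

**Regression adjustment.** Wager et al. (2016) show that consistent regressions suffice for efficiency in one-period experiments. Conditioning on the training folds is the standard cross-fitting device (Chernozhukov et al., 2018). Our normality proof is a compressed version of these arguments. The proof of Chihara et al. also needs no rate, although their statement assumes one.

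**Semiparametric estimation.** Recent short derivations of efficiency bounds still begin by decomposing the tangent space. Nabi (2026) does this for a one-period trial. Bolouri (2026) does it for two-stage monotone missingness, with a separate lemma showing that the listed scores span the space. Point-mass differentiation produces the formula quickly (e.g., Balkus et al., 2026), but the contaminated laws leave the randomized model.

Closest to our approach is work on constrained models. Bickel, Ritov and Wellner (1991) study linear functionals under known marginals. Graham (2011) recasts missingness at random as a moment restriction and computes the bound through multinomial models. Hristache and Patilea (2011) use bounded linear tilts under conditional moment restrictions. They stress that the density of bounded admissible directions needs a proof, which they give under additional conditions.

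The moment-restriction viewpoint and the linear tilt are thus borrowed. The saving here is that only one direction per component is needed, and truncating the outcome makes that direction bounded while preserving every constraint exactly.

## 3. Problem Definition

A unit is followed for $T$ periods. In period $s$ it has covariates $X_s\in\mathbb R^d$, a treatment $W_s$ from a finite set, and an outcome $Y_s\in\mathbb R$. Bars denote sequences, so the observation is $Z=(\bar X_T,\bar W_T,\bar Y_T)$. The histories are $H_s=(\bar X_s,\bar Y_{s-1})$ for $1\le s\le T$ and $H_{T+1}=(\bar X_T,\bar Y_T)$, with $H_0$ empty. The potential history under $\bar w_s$ is $H_{s+1}(\bar w_s)$, which extends $H_s(\bar w_{s-1})$.

We write $P$ for the law of $Z$, $Pg$ for an expectation, $P_ng$ for a sample average, and $\|g\|$ for the $L_2(P)$ norm. For a feasible treatment path $\bar w_T$, put
$$
B_s=\{\bar W_s=\bar w_s\},\qquad \pi_s=P(B_s),\qquad \rho_s=\frac{\mathbf 1_{B_s}}{\pi_s},\qquad 0\le s\le T.
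$$
Here $B_0$ is the sure event, so $\rho_0=1$. Let $n_s$ be the number of sampled units in $B_s$, and let $\hat\pi_s=n_s/n$. The notation suppresses the path.

**Assumption 1** (SUTVA). On $B_s$, we have $H_{s+1}=H_{s+1}(\bar w_s)$.

**Assumption 2** (Independent units). $Z_1,\dots,Z_n$ are independent with law $P$.

**Assumption 3** (Randomization). For each feasible path, $H_{T+1}(\bar w_T)$ is independent of $\bar W_T$.

**Assumption 4** (Positivity). Each feasible path has $\pi_T>0$.

Assumptions 1, 3 and 4 give at once
$$
\operatorname{Law}(H_{s+1}\mid B_s)=\operatorname{Law}\big(H_{s+1}(\bar w_s)\big),\qquad 0\le s\le T. \tag{1}
$$

### 3.1. Parameters of Interest

Fix $t\le T$ and write $Y=Y_t$, assumed integrable. The target $\theta$ is the vector, indexed by the feasible $\bar w_t$, with components
$$
\mu=\mathbb E[Y_t(\bar w_t)]=P[\rho_tY], \tag{2}
$$
where the second equality follows from (1).

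The model $\mathcal M$ consists of all laws of $Z$ that can arise under Assumptions 1, 3 and 4. As in Chihara et al., the assignment probabilities are fixed by the design, so $\rho_s$ is the same function throughout $\mathcal M$. Their bound refers to the data observed up to time $t$, which is the case $T=t$ below.

## 4. Estimation Method

### 4.1. Dynamic Regression-Adjusted Estimator

Let $m(h)=\mathbb E[Y\mid H_t=h,B_t]$, and let $p_s(\cdot\mid h)$ be the law of $H_{s+1}$ given $H_s=h$ and $B_s$. Define
$$
\Gamma_t=m,\qquad \Gamma_s(h)=\int\Gamma_{s+1}(h')\,p_s(dh'\mid h),\quad s=t-1,\dots,1.
$$
By (1) and the tower property, $\Gamma_s(h)=\mathbb E[Y_t(\bar w_t)\mid H_s(\bar w_{s-1})=h]$. We abbreviate $\Gamma_s(H_s)$ to $\Gamma_s$; only its values on $B_{s-1}$ matter. With the conventions $\Gamma_0=\mu$ and $\Gamma_{t+1}=Y$,
$$
\mathbb E[\Gamma_{s+1}\mid H_s,B_s]=\Gamma_s,\qquad 0\le s\le t. \tag{3}
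$$

The sample is split, independently of the data, into a fixed number of folds. For each fold, $m$ and the kernels $p_s$ are fitted on the other folds, and the same recursion gives $\hat\Gamma_1,\dots,\hat\Gamma_t$. In every sample average, each unit is evaluated with the fit that excludes its fold. With $\hat\Gamma_{t+1}=Y$, the components of the estimator $\hat\theta$ are
$$
\hat\mu=P_n\hat\Gamma_1+\sum_{s=1}^t\frac1{n_s}\sum_{i\in B_s}\big(\hat\Gamma_{s+1}-\hat\Gamma_s\big)(Z_i). \tag{4}
$$
This is Eq. (9) of Chihara et al., under the two conventions stated in their proof: integrals are exact, and all path probabilities are replaced by frequencies. Its value on the event $n_t=0$, whose probability tends to zero, is irrelevant.

### 4.2. Moment Condition Problem

The moment function in their Eq. (11) is
$$
\psi=\sum_{s=0}^t d_s,\qquad d_s=\rho_s(\Gamma_{s+1}-\Gamma_s). \tag{5}
$$
Let $\Psi$ stack these functions over $\bar w_t$. A **contrast** at time $r$ is a function
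$$
c=(\rho_{r-1}-\rho_r)\,f(H_r),\qquad 1\le r\le T, \tag{6}
$$
formed along any feasible path, with $f$ measurable. Contrasts arise from summation by parts: for any $f_0,\dots,f_{t+1}$,
$$
\sum_{s=0}^t\rho_s(f_{s+1}-f_s)=\rho_tf_{t+1}-f_0+\sum_{s=1}^t(\rho_{s-1}-\rho_s)f_s. \tag{7}
$$

The first lemma says that contrasts express exactly what randomization imposes.

**Lemma 1** (Moment conditions). *A probability law $Q$ belongs to $\mathcal M$ if and only if $Qc=0$ for every bounded contrast $c$. In that case, $Qc=0$ for every $Q$-integrable contrast.*

The second says that the moment function respects these constraints.

**Lemma 2** (Orthogonality). *Under Assumptions 1–4, $P\psi=0$, and $P[\psi c]=0$ for every bounded contrast $c$ along any path.*

## 5. Asymptotic Distribution

We need two more conditions. Appendix C shows that the first follows from Assumption 5 of Chihara et al., and the second from their Assumptions 6 and 7.

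**Assumption 5** (Finite variance). $PY^2<\infty$.

**Assumption 6** (Consistent fits). $\|\mathbf 1_{B_{s-1}}(\hat\Gamma_s-\Gamma_s)\|=o_p(1)$ for every fold, every path and $1\le s\le t$.

By (1) and Jensen's inequality,
$$
\|\mathbf 1_{B_{s-1}}\Gamma_s\|^2\le\mathbb E[Y_t(\bar w_t)^2]\le\|Y\|^2/\pi_t,\qquad 1\le s\le t+1, \tag{8}
$$
and $\mu^2$ obeys the same bound. Hence $\Sigma=\operatorname{Var}(\Psi)$ is finite.

**Theorem 3** (Asymptotic normality). *Under Assumptions 1–6,*
$$
\hat\theta-\theta=P_n\Psi+o_p(n^{-1/2}),\qquad\text{and so}\qquad\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,\Sigma).
$$

**Theorem 4** (Semiparametric efficiency bound). *Under Assumptions 1–5, $\Psi$ is the efficient influence function for $\theta$ in $\mathcal M$, and the efficiency bound is $\Sigma$. If Assumption 6 holds as well, $\hat\theta$ is regular and attains the bound.*

The gain from adjustment can be written exactly. Let $\hat\mu^{emp}$ be the mean of $Y$ over the units in $B_t$, and let $\tilde\mu$ be (4) with the true $\Gamma_s$. Put $\sigma_s^2=\mathbb E[(\Gamma_{s+1}-\Gamma_s)^2\mid B_s]$.

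**Proposition 5** (Variance reduction). *Under Assumptions 1–5, conditionally on any treatment assignments with $n_t\ge1$, both estimators are unbiased and*
$$
\operatorname{Var}(\tilde\mu)=\sum_{s=0}^t\frac{\sigma_s^2}{n_s}\le\sum_{s=0}^t\frac{\sigma_s^2}{n_t}=\operatorname{Var}(\hat\mu^{emp}).
$$

Chihara et al. prove this comparison, their Corollary 6, to leading order in $1/n$.

## 6. Conclusion

Both halves of the theorem of Chihara et al. follow from the linear constraints that randomization places on the observed law. Because contrasts have mean zero, errors in the fitted functions are negligible. Because contrasts are orthogonal to the moment function, straight lines through $P$ give the lower bound.

**Limitations.** Like the original proof, ours treats a known design, a fixed horizon and exact integration. Exact integration cannot be replaced by a fixed number $M$ of Monte Carlo draws. Let $t=2$, let $W_1=W_2$ be a fair coin, and let $X_1=Y_1=0$ and $Y_2=X_2\sim\mathcal N(0,1)$. Use the true $m$ and $p_1$, but replace each unit's $\Gamma_1=0$ by an independent mean $U$ of $M$ draws. Then (4) has influence function $\rho_1X_2+(1-\rho_1)U$, with variance $2+1/M$, whereas the bound is $2$.

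# Appendix

## A. Preliminaries

### A.1. Cross-Fitted Averages

Let $\hat g$ be fitted outside a fold $I$. Given the split and the fit, the values $\hat g(Z_i)$, $i\in I$, are i.i.d. The conditional second moment of $n^{-1}\sum_{i\in I}\hat g(Z_i)$ is therefore at most $\|\hat g\|^2/n+(P\hat g)^2$. Apply Markov's inequality conditionally and sum over the folds. If $\|\hat g\|=o_p(1)$ in every fold, we obtain
$$
P_n\hat g=o_p(1),\qquad\text{and}\qquad P_n\hat g=o_p(n^{-1/2})\ \text{ if also }P\hat g=0\text{ in every fold}. \tag{A.1}
$$

### A.2. Semiparametric Efficiency Theory

A *regular submodel* is a curve $\alpha\mapsto P_\alpha\in\mathcal M$ with $P_0=P$ that is differentiable in quadratic mean at $0$ and has $P_\alpha Y^2$ bounded. Its score $S$ satisfies $PS=0$. The moment bound is the usual condition for differentiating an unbounded mean under the integral sign, a step that Chihara et al. also take, and we use it for nothing else. Whenever $P_\alpha g^2$ is bounded,
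$$
\frac{d}{d\alpha}P_\alpha g\,\Big|_{\alpha=0}=P[gS]. \tag{A.2}
$$
This is classical (Ibragimov and Has'minskii, 1981). In terms of densities $q_\alpha$, the difference quotient is the inner product of $(\sqrt{q_\alpha}-\sqrt{q_0})/\alpha$ and $g(\sqrt{q_\alpha}+\sqrt{q_0})$. The first factor tends to $S\sqrt{q_0}/2$ in $L_2$. The second is bounded in $L_2$ and tends to $2g\sqrt{q_0}$ in $L_2$ on each set $\{|g|\le k\}$, so it converges weakly.

A *gradient* of $\mu$ is a centered $\phi\in L_2(P)$ such that $\frac{d}{d\alpha}\mu(P_\alpha)|_{\alpha=0}=P[\phi S]$ along every regular submodel. The *efficient influence function* is the gradient that lies in the closed linear span of the scores. For a vector target these definitions apply componentwise, and the *efficiency bound* is the covariance matrix of the efficient influence function.

We use one general result. If $\Psi$ is the efficient influence function, an estimator is regular with limit $\mathcal N(0,\operatorname{Var}\Psi)$ if and only if $\hat\theta-\theta=P_n\Psi+o_p(n^{-1/2})$ (van der Vaart, 1998, Lemma 25.23).

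## B. Proofs

Replacing $f$ by $f\mathbf 1\{|f|\le k\}$ in (6) gives contrasts $c_k\to c$ with $|c_k|\le|c|$. We refer to dominated convergence along this sequence as *truncation*.

### B.1. Proof of Lemma 1

Let $Q\in\mathcal M$. By (1), $H_r$ has the law of $H_r(\bar w_{r-1})$ both given $B_{r-1}$ and given $B_r$. Hence $Qc=0$ when $f$ is bounded, and by truncation whenever $c$ is integrable.

Conversely, suppose all bounded contrasts have mean zero under $Q$. Taking $f=1$ gives $Q(B_r)=\pi_r$ for every $r$ and every path. General $f$ then gives
$$
Q(H_r\in\cdot\mid B_{r-1})=Q(H_r\in\cdot\mid B_r).
$$
Draw $H_1$ from its $Q$-marginal. For each feasible prefix $\bar w_r$, in order of length, extend $H_r(\bar w_{r-1})$ to $H_{r+1}(\bar w_r)$ by a draw from $Q(H_{r+1}\in\cdot\mid H_r,B_r)$. By the display and induction, $H_{r+1}(\bar w_r)$ has law $Q(H_{r+1}\in\cdot\mid B_r)$. Drawing $\bar W_T$ independently from the design and revealing $H_{T+1}(\bar W_T)$ therefore reproduces $Q$. ∎

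### B.2. Proof of Lemma 2

The term $d_s$ is a function of $(H_{s+1},\bar W_s)$, and by (3) it has mean zero given $(H_s,\bar W_s)$. In particular, $P\psi=0$. Let $c$ be a bounded contrast at time $r$.

If $r\le s$, then $c$ is a function of $(H_s,\bar W_s)$, so $P[d_sc]=0$.

If $r>s$, then $c$ vanishes unless $\bar W_{r-1}$ equals one fixed prefix, and on that event $d_s$ is a function of $H_r$. Thus $d_sc$ is itself an integrable contrast, and $P[d_sc]=0$ by Lemma 1. ∎

### B.3. Proof of Theorem 3

Put $\hat\Gamma_0=\mu$ and $e_s=\hat\Gamma_s-\Gamma_s$, so that $e_0=e_{t+1}=0$. Let $\hat d_s=d_s+\rho_s(e_{s+1}-e_s)$. Then (4) reads $\hat\mu-\mu=\sum_{s=0}^t(\pi_s/\hat\pi_s)P_n\hat d_s$. Applying (7) to the $e_s$ gives
$$
\hat\mu-\mu=P_n\psi+\sum_{s=1}^tP_n\big[(\rho_{s-1}-\rho_s)e_s\big]+\sum_{s=1}^t\Big(\frac{\pi_s}{\hat\pi_s}-1\Big)P_n\hat d_s .
$$
By Assumption 6, $\|\rho_{s-1}e_s\|$ and $\|\rho_se_s\|$ are $o_p(1)$.

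Each term of the first sum averages a contrast, which has mean zero by Lemma 1. It is therefore $o_p(n^{-1/2})$ by (A.1).

In the second sum, $\pi_s/\hat\pi_s-1=O_p(n^{-1/2})$. Also, $P_n\hat d_s=P_nd_s+o_p(1)=o_p(1)$ by (A.1) and the law of large numbers. So this sum is $o_p(n^{-1/2})$ as well.

Stacking the finitely many components and applying the central limit theorem to $P_n\Psi$ completes the proof. ∎

### B.4. Proof of Theorem 4

**Step 1. $\psi$ is a gradient.** Take a regular submodel with score $S$. By (2) and (A.2), the derivative of $\mu$ is $P[\rho_tYS]$. Differentiating $P_\alpha c=0$ gives $P[cS]=0$ for bounded contrasts, and by truncation for square-integrable ones. By (7) and (8),
$$
\psi-(\rho_tY-\mu)=\sum_{s=1}^t(\rho_{s-1}-\rho_s)\Gamma_s
$$
is a sum of square-integrable contrasts. Hence $P[\psi S]=P[\rho_tYS]$.

**Step 2. $\psi$ is a limit of scores.** Let $\psi_k$ be the function (5) constructed under $P$ from the outcome $Y\mathbf 1\{|Y|\le k\}$ in place of $Y$. It is bounded, and Lemma 2 applies to it because (3) holds for this outcome too. For small $|\alpha|$, the formula
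$$
dP_\alpha=(1+\alpha\psi_k)\,dP
$$
therefore defines a probability law with $P_\alpha c=Pc+\alpha P[\psi_kc]=0$ for every bounded contrast. By Lemma 1, $P_\alpha\in\mathcal M$. Since $\psi_k$ is bounded, this is a regular submodel with score $\psi_k$. The map from the outcome to $\psi$ is linear, and it is bounded in $L_2(P)$ by (8). Hence $\|\psi_k-\psi\|\to0$.

The two steps show that $\Psi$ is the efficient influence function, so the bound is $\Sigma$. Under Assumption 6, Theorem 3 and the result quoted in Appendix A.2 give regularity and attainment. ∎

### B.5. Proof of Proposition 5

Let $D_s$ be $\Gamma_{s+1}-\Gamma_s$ evaluated along the potential history for $\bar w_t$. The $D_s$ are martingale differences with variances $\sigma_s^2$. They are jointly independent of $\bar W_T$, and $D_s$ is observed on $B_s$. Given the assignments, the variables $D_{i,s}$ with $i\in B_s$ are thus centered and uncorrelated, with the same variances. The claims follow from
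$$
\tilde\mu-\mu=\sum_{s=0}^t\frac1{n_s}\sum_{i\in B_s}D_{i,s},\qquad
\hat\mu^{emp}-\mu=\sum_{s=0}^t\frac1{n_t}\sum_{i\in B_t}D_{i,s},
$$
and $n_s\ge n_t$. ∎

## C. Sufficient Conditions for Assumptions

Assumptions 1–4 are contained in the assumptions of Chihara et al. with the same numbers. We check the other two.

### C.1. Assumption 5

Their Assumption 5 gives $\psi\in L_{2+\delta}(P)\subset L_2(P)$ for every path. By (3), the $d_s$ are integrable martingale differences with sum $\psi$. Each is therefore a difference of two conditional expectations of $\psi$, and lies in $L_2(P)$. On $B_t$ we have $Y=\mu+\sum_{s=0}^t\pi_sd_s$. Summing over the finitely many $\bar w_t$ gives $PY^2<\infty$.

### C.2. Assumption 6

Their Assumption 6 makes the errors in the fitted regression and kernels $o_p(n^{-1/4})$. Their Assumption 7 bounds the $L_2$ error of $\hat\Gamma_s$ by a modulus of continuity applied to those errors, so that error is $o_p(1)$. Their norm may be taken under the marginal law of $H_s$, or under its law given $B_s$, which equals its law given $B_{s-1}$. In either case it is at least $\|\mathbf 1_{B_{s-1}}(\hat\Gamma_s-\Gamma_s)\|$.

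Theorems 3 and 4 therefore imply Theorems 4 and 5 of Chihara et al. (2026).
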